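# Sharing Regenerative Energy in Periodic Timetables: A Square-Root Law for One Station with Short Dwell Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A braking train can pass its energy to trains that accelerate at the same moment. Roth, Jäger, Lindner, and Schöbel studied periodic timetables that maximize this brake-traction overlap when each braking or acceleration phase has at most one partner. For a single station where all trains can exchange energy, they proved that dwell time bounds cost at most one phase length of overlap, regardless of the number $n$ of trains. We show that this guarantee cannot be extended to phases with several partners, and we determine what replaces it. If no minimum dwell time exceeds the longest phase, the worst-case cost is $\Theta(\sqrt n)$ phase lengths. The lower bound needs only two train types and zero dwell times, and the upper bound is attained in polynomial time. For arbitrary dwell times, the worst-case cost is linear in $n$. We also show that if the phase lengths differ by a factor of at most $r$, the largest possible gain from sharing is asymptotically a factor of $(1+\sqrt r)/2$.

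## 1 Introduction

Without storage or feedback into the grid, regenerated braking energy has to be consumed immediately. The time during which braking and acceleration coincide is therefore a natural objective for a timetable. Roth, Jäger, Lindner, and Schöbel [RJLS26] maximize it over periodic timetables and over *matchings* between arrivals and departures.

Their main algorithmic result concerns one station at which all trains can exchange energy. Let $W$ be the best overlap when trains may dwell as long as they like, and let $\tau$ be the length of the longest braking or acceleration phase. For any dwell time bounds, their Hamiltonian path algorithm achieves an overlap of at least $W-\tau$.

The catenary, however, does not enforce a matching. Consider two braking phases of lengths 3 and 1 and two acceleration phases of length 2, as in Figure 1. A matching is credited with at most three time units, although energy is transferred in all four.

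```
time slot       1   2   3   4
braking       [-----------][--]
accelerating  [------][-------]
```
*Figure 1: The long braking phase supplies two trains, one after the other.*

This raises two questions. How much more overlap is available when energy can be shared? And can the best value under free dwell times still be reached up to a constant number of phases?

The difficulty is that a pattern like the one in Figure 1 positions only one phase of each train involved. The dwell times then determine where the other phases lie, and these must fit into patterns of their own.

**Our contribution.** All results concern one station at which all trains can exchange energy.

1. We construct instances with $n$ trains on which every timetable stays $\Omega(\tau\sqrt n)$ below the shared overlap attainable with free dwell times. They have two train types, zero dwell times, and phase lengths within a factor of two. The bound survives a finer time resolution, any multiple of the period, and dwell time windows of width $c\tau/\sqrt n$ for a small constant $c>0$.
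2. We give a deterministic polynomial-time algorithm that loses at most $20\tau\sqrt n$ whenever the minimum dwell times are at most $\tau$. The order $\sqrt n$ is thus exact in this setting. Without a restriction on the dwell times, a loss of order $\tau n$ can be unavoidable.
3. We determine how far sharing can improve on matching. If the phase lengths differ by a factor of at most $r$, the largest gain is asymptotically a factor of $(1+\sqrt r)/2$.

**Structure of the paper.** Section 2 discusses related work, Section 3 defines the shared overlap, and Section 4 collects the results. The lower bound is proved in Section 5, and the algorithm follows in Section 6. Section 7 examines short periods, wide dwell time windows, and long dwell times. Section 8 compares sharing with matching, and Section 9 lists open questions.

## 2 Literature

Periodic timetabling is usually modeled by the Periodic Event Scheduling Problem of Serafini and Ukovich [SU89]. Ramos, Peña, Fernández, and Cucala [RPFC07] proposed maximizing the time during which braking and acceleration are synchronized. The work closest to ours is [RJLS26], together with its conference version by Jäger, Roth, and Schöbel [JRS24]. These papers introduce the one-station problem, connect it to the sequencing problem of Gilmore and Gomory [GG64], and prove the additive guarantee described above. The chains in our Section 6.1 are a variant of their Hamiltonian paths.

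Pooling the power of several trains is an established modeling choice in computational work. Examples are the study of the Nuremberg underground by Bärmann, Gemander, Martin, and Merkert [BGMM21] and the work of Bärmann, Martin, and Schneider [BMS21] on power peaks. Burlacu, Gemander, Kuen, and Weston [BGKW24] also model the power flow in the network. Our objective is the simplest pooled one, with equal and constant power in all phases. We are not aware of earlier worst-case bounds for it.

Bounds in terms of the largest item are known for ordering problems with supplies and demands. They include the stock size problem of Kellerer, Kotov, Rendl, and Woeginger [KKRW98] and its alternating version by Newman, Röglin, and Seif [NRS18]. We use the basic greedy ordering from this area in Section 7.2.

Our lower bound borrows a tool from analysis. Lemma 5.4 is a finite version of the divisible sandpile, see Levine and Peres [LP09], which is also known as partial balayage. The idea of combining such a decomposition with an $L^2$ estimate is taken from the proof by Ouyang, Spector, and Stockdale [OSS26] of a weak-type inequality for the Riesz transform. We apply it to a difference operator determined by the phase lengths of the trains, and we prove all estimates that we need.

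## 3 Problem Description

### 3.1 Preliminaries

We consider the one-station network of [RJLS26] with all energy activities present. An instance consists of a period time $T$ and $n$ trains. Train $i$ has a braking time $b_i\ge1$, an acceleration time $a_i\ge 1$, and a dwell time window $[l_i,u_i]$. All data are integers, with $0\le l_i<T$, $0\le u_i-l_i<T$, and $a_i+b_j<T$ for all $i,j$. The dwell time of train $i$ is *free* if $u_i-l_i=T-1$. We write
$$\tau:=\max_i\max\{a_i,b_i\},\qquad \lambda:=\max_i l_i .$$

A *timetable* assigns to each train an arrival time $\pi_i\in\mathbb Z_T$ and an integer dwell time $x_i\in[l_i,u_i]$. We call the time interval $[t,t+1)$ *slot* $t$. Modulo $T$, train $i$

- brakes in the slots $\pi_i-b_i,\dots,\pi_i-1$, and
- accelerates in the slots $\pi_i+x_i,\dots,\pi_i+x_i+a_i-1$.

In the problem PESP-Energy of [RJLS26], one chooses a timetable and a matching between braking and acceleration phases. The objective is the total number of slots that matched phases have in common. We denote its optimal value by $\mathrm{OPT}^{\rm mat}$.

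Sort the two lists of phase lengths separately as $a_{(1)}\le\dots\le a_{(n)}$ and $b_{(1)}\le\dots\le b_{(n)}$, and put
$$W:=\sum_{k=1}^n\min\{a_{(k)},b_{(k)}\}.$$

**Theorem 3.1** ([RJLS26, Section 6, in particular Theorems 6.4 and 6.13]). *Every instance satisfies $W-\tau\le \mathrm{OPT}^{\rm mat}\le W$, and a solution of value at least $W-\tau$ can be found in polynomial time. If all dwell times are free, then $\mathrm{OPT}^{\rm mat}=W$.*

### 3.2 Modeling the Shared Overlap

**Definition 3.2** (Shared Overlap). For a timetable, let $B(t)$ and $A(t)$ be the numbers of braking and accelerating trains in slot $t$. Its *profile* is $F:=B-A$, and its *shared overlap* is
$$o^{\rm sh}:=\sum_{t}\min\{A(t),B(t)\}.$$
Its *loss* is $U-o^{\rm sh}$, where $U:=\min\{\sum_i a_i,\sum_i b_i\}$. The largest shared overlap of a timetable is denoted by $\mathrm{OPT}^{\rm sh}$.

Equivalently, we allow a different matching in every slot. Hence $\mathrm{OPT}^{\rm mat}\le\mathrm{OPT}^{\rm sh}\le U$.

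An instance is *balanced* if $\sum_i a_i=\sum_i b_i$. We also use aperiodic *schedules*, which are defined like timetables with $\mathbb Z$ in place of $\mathbb Z_T$. We write $F^+$ and $F^-$ for the positive and negative parts of $F$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken with respect to counting measure.

**Lemma 3.3.**

(a) *The loss of a timetable or schedule is $\min\{\|F^+\|_1,\|F^-\|_1\}$. In a balanced instance, both terms equal $\frac12\|F\|_1$.*

(b) *Reducing a schedule modulo $T$, or a timetable modulo a divisor of $T$, does not increase the loss.*

(c) *Every instance can be made balanced by shortening phases in such a way that no timetable or schedule has its loss decreased.*

*Proof.* Part (a) follows from $\min\{A,B\}=B-F^+=A-F^-$. Part (b) holds because a sum of minima is at most the minimum of the sums.

For (c), suppose that $\sum_i b_i>\sum_i a_i$; the other case is symmetric. Repeatedly decrease some $b_i>a_i$ by one until the sums agree. This leaves $U$ unchanged and does not increase any $B(t)$. ∎

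The number $U$ plays the same role for sharing as $W$ does for matching.

**Proposition 3.4.** *If all dwell times are free, then $\mathrm{OPT}^{\rm sh}=U$.*

*Proof.* Place the braking phases back to back on $\mathbb Z$, starting in slot $0$, and do the same with the acceleration phases. The overlap is $U$, and reduction modulo $T$ does not decrease it. Free dwell times can realize any positions modulo $T$. ∎

## 4 Overview of the Bounds

By Theorem 3.1 and Proposition 3.4, the differences $W-\mathrm{OPT}^{\rm mat}$ and $U-\mathrm{OPT}^{\rm sh}$ measure the cost of the dwell time bounds in the two models. Table 1 compares their worst cases.

| Dwell times | $W-\mathrm{OPT}^{\rm mat}$ [RJLS26] | $U-\mathrm{OPT}^{\rm sh}$ |
|---|---|---|
| free | $0$ | $0$ (Proposition 3.4) |
| all windows contain $[d,d+3\tau]$ | $\le\tau$ | $\le d+2\tau$ (Proposition 7.2) |
| $\lambda\le\tau$ | $\le\tau$ | $\Theta(\tau\sqrt n)$ (Theorem 4.1) |
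| arbitrary | $\le\tau$ | $\Theta(\tau n)$ (Proposition 7.3) |

*Table 1: Worst-case cost of the dwell time bounds at one station, over all period times.*

The third row is our main result.

**Theorem 4.1.** *Let $\Lambda(n)$ be the supremum of $(U-\mathrm{OPT}^{\rm sh})/\tau$ over all instances with at most $n$ trains and $\lambda\le\tau$. For all $n\ge65$,*
$$\frac{\sqrt n}{650}\le\Lambda(n)\le 20\sqrt n .$$
*The lower bound already holds for two train types with zero dwell times and all phase lengths in $[\tau/2,\tau]$. A timetable satisfying the upper bound can be computed in polynomial time.*

Two train types are necessary for such a lower bound. With a single type we have $W=U$, so the loss is at most $\tau$ by Theorem 3.1.

## 5 A Lower Bound with Two Train Types

### 5.1 The Instances

**Definition 5.1.** Let $m,K,s$ be positive integers with $K\ge64m$. The set of trains $I(m,K,s)$ consists of

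- $mK$ trains of *type 1*, with $b_i=s(K+1)$ and $a_i=sK$, and
- $m$ trains of *type 2*, with $b_i=sK$ and $a_i=2sK$.

These instances are balanced, and $\tau=2sK$. To see the idea, take $s=1$. A train of type 1 has a surplus of a single slot, while a train of type 2 lacks $K$ slots. A timetable with small loss has to assemble the tiny surpluses into long stretches. We show that this is impossible.

**Theorem 5.2.** *Consider the trains $I(m,K,s)$, and let $T$ be any positive multiple of $4mKs$.*

(a) *If all dwell times are zero, then every timetable has loss greater than $m\tau/40$.*

(b) *If all dwell times lie in $[0,s/50]$, then every timetable has loss greater than $m\tau/80$.*

The main case is $s=1$ and $T=4mK$ with zero dwell times. We assume this until the last step of the proof.

Fix a timetable, and let $\mu(t)$ and $\nu(t)$ count the trains of types 1 and 2 that arrive at time $t$. For $f\colon\mathbb Z_T\to\mathbb R$, define
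$$
\begin{aligned}
\nabla f(t)&:=f(t)-f(t-1),\\
Lf(t)&:=f(t+K+1)-2f(t)+f(t-K),\\
L'f(t)&:=f(t+K)-2f(t)+f(t-2K).
\end{aligned}
$$
These operators commute and annihilate constants, and their images consist of functions with sum zero.

The profile of train $i$ jumps by $+1$ at $\pi_i-b_i$, by $-2$ at $\pi_i$, and by $+1$ at $\pi_i+a_i$. Summing over the trains gives
$$\nabla F=L\mu+L'\nu. \tag{1}$$

The function $\mu$ is a nonnegative integer function with mean $1/4$, so it vanishes on at least three quarters of the period. We will show that a small loss would force $\mu$ to be close to $1/4$ at too many points.

### 5.2 Two Estimates

The first lemma controls the solutions of (1) in the Euclidean norm.

**Lemma 5.3.** *The operator $L$ is bijective on the functions with sum zero. If $y,g\colon\mathbb Z_T\to\mathbb R$ satisfy $\sum_t y(t)=0$ and $Ly=\nabla g-L'\nu$, then*
$$\|y\|_2\le\|g\|_2+1.6\,m .$$

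*Proof.* For a $T$-th root of unity $z$, let $\hat f(z):=\sum_t f(t)z^{-t}$. Parseval's identity reads $\|f\|_2^2=\frac1T\sum_z|\hat f(z)|^2$. The operators $\nabla$, $L$, and $L'$ multiply $\hat f(z)$ by
$$1-z^{-1},\qquad \ell(z):=z^{K+1}-2+z^{-K},\qquad \ell'(z):=z^K-2+z^{-2K},$$
respectively. For $z=e^{\mathrm i\xi}$, we have
$$e^{-\mathrm i\xi/2}\ell(z)=2\cos\bigl((K+\tfrac12)\xi\bigr)-2e^{-\mathrm i\xi/2}.$$
The imaginary part is $2\sin(\xi/2)$, and therefore
$$|\ell(z)|\ge|1-z^{-1}| . \tag{2}$$
In particular, $\ell(z)\ne0$ for $z\neq1$, which proves the first claim.

Since $\hat y(1)=0$ and $|\hat\nu(z)|\le m$, inequality (2) and Parseval's identity give
$$\|y\|_2\le\|g\|_2+m\kappa,\qquad\text{where}\quad \kappa^2:=\frac1T\sum_{z\ne1}\frac{|\ell'(z)|^2}{|\ell(z)|^2}.$$

It remains to show that $\kappa\le1.6$. Put $R:=4m$, so that $T=RK$, and group the terms by $w:=z^K$. Then $w$ ranges over the $R$-th roots of unity, and for each $w$ the variable $z$ ranges over the roots of $z^K=w$. We have
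$$\ell'(z)=w^{-1}(w-1)(w-w^{-1}-1).$$
As $w-w^{-1}$ is purely imaginary with modulus at most $2$, it follows that
$$|\ell'(z)|^2\le5|w-1|^2. \tag{3}$$
The terms with $w=1$ therefore vanish.

Fix $w\ne1$ and set $\zeta:=(2-\bar w)\bar w$. Then $|\ell(z)|=|\zeta-z|$ and $|\zeta|^2=1+2|w-1|^2$. The logarithmic derivative of the polynomial $X^K-w$, evaluated at $\zeta$, yields
$$\sum_{z:\,z^K=w}\frac{\zeta+z}{\zeta-z}=K\,\frac{\zeta^K+w}{\zeta^K-w}.$$
The real part of a summand is $(|\zeta|^2-1)/|\zeta-z|^2$. Bernoulli's inequality gives $|\zeta|^K\ge1+K|w-1|^2$. Hence
$$\sum_{z:\,z^K=w}\frac{2|w-1|^2}{|\ell(z)|^2}\le K\Bigl(1+\frac{2}{|\zeta|^K-1}\Bigr)\le K+\frac2{|w-1|^2}.$$

We sum over $w\ne1$, using (3) and the classical identity $\sum_{w\ne1}|w-1|^{-2}=(R^2-1)/12$. Since $R/K\le1/16$, we obtain
$$\kappa^2\le\frac5{RK}\Bigl(\frac{RK}2+\frac{R^2}{12}\Bigr)\le5\Bigl(\frac12+\frac1{192}\Bigr)<1.6^2 .\qquad∎$$

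The loss controls only $\|F\|_1$. A profile with a few high peaks can have small loss and large Euclidean norm, so it is not enough to apply Lemma 5.3 with $g=F$. The sandpile decomposition levels such peaks by a correction with small support.

**Lemma 5.4.** *Let $f\colon\mathbb Z_T\to\mathbb R_{\ge0}$ have sum $\delta\le T/4$. Then $f=g-Lv$ for functions $g,v\ge0$ with*
$$\|g\|_2^2\le\delta/4\qquad\text{and}\qquad|\operatorname{supp}v|\le4\delta .$$

*Proof.* Consider the linear program
$$\min\Bigl\{\sum_t v(t)\ \Bigm|\ v\ge0,\ f+Lv\le\tfrac14\Bigr\}.$$
It is feasible: by Lemma 5.3 we can solve $Lv=\delta/T-f$, and adding a constant makes the solution nonnegative. The objective is bounded below by zero. Let $v$ be optimal and put $g:=f+Lv$.

Decreasing $v(t)$ increases $g(t)$ and increases no other value of $g$. By optimality, $v(t)>0$ thus implies $g(t)=1/4$. If $v(t)=0$, then $Lv(t)\ge0$ and hence $g(t)\ge0$.

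We conclude that $0\le g\le1/4$ everywhere, with $g=1/4$ on $\operatorname{supp}v$. Both bounds now follow from $\sum_t g(t)=\delta$. ∎

### 5.3 Proof of the Lower Bound

*Proof of Theorem 5.2.* We start with the main case. Suppose that a timetable has loss
$$\delta\le m\tau/40=T/80 .$$
By Lemma 3.3(a), both $F^+$ and $F^-$ have sum $\delta$. Apply Lemma 5.4 to each of them and subtract the two decompositions. This gives $F=g-Lv$, where $g$ is the difference of two nonnegative functions and
$$\|g\|_2^2\le\frac\delta2\le\frac T{160},\qquad|\operatorname{supp}\nabla v|\le2|\operatorname{supp}v|\le16\delta\le\frac T5 .$$

The function $y:=\mu+\nabla v-\frac14$ has sum zero. By (1), it satisfies $Ly=\nabla g-L'\nu$. Since $T=4mK\ge256m^2$, Lemma 5.3 gives
$$\|y\|_2\le\sqrt{T/160}+1.6\cdot\frac{\sqrt T}{16}<0.18\sqrt T .$$

On the other hand, $|\operatorname{supp}\mu|\le mK=T/4$. Hence $y=-1/4$ at no fewer than $T-T/4-T/5=0.55\,T$ points, so that
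$$\|y\|_2\ge\tfrac14\sqrt{0.55\,T}>0.185\sqrt T .$$
This contradiction shows that in the main case every timetable has loss greater than $mK/20$.

Now let $s$ and $T$ be arbitrary, still with zero dwell times. By Lemma 3.3(b), we may assume that $T=4mKs$. For $e\in\{0,\dots,s-1\}$, consider the function $t\mapsto F(st+e)$ on $\mathbb Z_{4mK}$. It is the profile of $I(m,K,1)$ with zero dwell times and arrival times $\lceil(\pi_i-e)/s\rceil$. Summing the main case over $e$ shows that the loss exceeds $smK/20=m\tau/40$. This proves (a).

For (b), move every departure back to the corresponding arrival. Moving one acceleration phase by $x_i$ slots decreases the shared overlap by at most $x_i$. By (a), the original loss is therefore greater than
$$\frac{smK}{20}-\frac{sm(K+1)}{50}\ge\frac{smK}{40}=\frac{m\tau}{80}.\qquad∎$$

To obtain the lower bound of Theorem 4.1, take $m:=\lfloor\sqrt{n/65}\rfloor$ and $K:=64m$. The instance has $64m^2+m\le n$ trains, and
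$$\frac m{40}\ge\frac{\sqrt n}{80\sqrt{65}}>\frac{\sqrt n}{650}.$$

## 6 An Algorithm with Square-Root Loss

We now show that the instances of Section 5 are worst possible up to a constant factor when $\lambda\le\tau$.

**Theorem 6.1.** *For every instance, a timetable with $x_i=l_i$ for all $i$ and loss at most $14\sqrt{n\tau(\tau+\lambda)}$ can be computed deterministically in polynomial time.*

Since $14\sqrt2<20$, this completes the proof of Theorem 4.1. By Lemma 3.3(b), it suffices to construct an aperiodic schedule.

The construction has two stages. We first join the trains into rigid chains, some with a surplus of braking time and some with a deficit. We then shift the chains at random, using the profile of each kind to define the distribution for the other kind.

In Sections 6.1 and 6.2, the integers $\tau\ge1$ and $\lambda\ge0$ only need to be upper bounds, and phases of length zero are allowed. We fix $x_i=l_i$ and put $\sigma:=\tau+\lambda$.

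### 6.1 Chains of Trains

Train $i$ is a *surplus train* if $b_i\ge a_i$, and a *deficit train* otherwise.

**Lemma 6.2.** *Any set of at most $k$ surplus trains has a schedule whose profile $g$*

(a) *takes values in $\{-1,0,1\}$,*

(b) *equals $-1$ in at most $\tau$ slots, and*

(c) *is supported in an interval of at most $(k+1)\sigma$ slots.*

*For deficit trains, the same holds with $-g$ in place of $g$.*

*Proof.* Order the surplus trains by nondecreasing $a_i$, and let each train start braking when its predecessor departs. The braking phases are then disjoint.

Since $a_i\le a_{i+1}\le b_{i+1}$, each acceleration phase except the last lies inside the next braking phase. The last acceleration phase follows all braking phases. This proves (a) and (b). The schedule occupies at most $\sum_i(b_i+l_i)+\tau\le(k+1)\sigma$ consecutive slots, which proves (c).

Reversing time exchanges braking and acceleration and gives the statement for deficit trains. ∎

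We call such a schedule a *chain*.

### 6.2 Positioning the Chains

**Proposition 6.3.** *A schedule with loss at most $13\sqrt{n\tau\sigma}$ can be computed deterministically in time polynomial in $n$ and $\sigma$.*

*Proof.* By Lemma 3.3(c), we may assume that the instance is balanced. Let
$$D:=\sum_{i:\,b_i\ge a_i}(b_i-a_i)=\sum_{i:\,b_i<a_i}(a_i-b_i)\le\frac{n\tau}2 .$$

If $D<\tau$, form one chain of each kind and place the two chains arbitrarily. Then $\|F\|_1\le2(D+2\tau)\le6\tau$, and the loss is at most $3\tau$.

Otherwise, let $p:=\lfloor D/\tau\rfloor$, $k:=\lceil n/p\rceil$, and $h:=(k+1)\sigma/2$. Divide the surplus trains into $p$ possibly empty chains of at most $k$ trains each, with profiles $g_1,\dots,g_p$. Do the same for the deficit trains, obtaining $g_{p+1},\dots,g_{2p}$. After translation, all $g_j$ are supported in $[-h,h]$. By Lemma 6.2,
$$\sum_{j=1}^{2p}\|g_j\|_2^2=\sum_{j=1}^{2p}\|g_j\|_1\le2(D+2p\tau)\le6D. \tag{4}$$

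*The distributions.* Put $\theta:=1+1/(6h)$, and define a probability distribution on $\mathbb Z$ by
$$\varphi(t):=\frac{\theta^2-1}{\theta^2+1}\,\theta^{-2|t|}.$$
Since $\theta^{2h}\le e^{1/3}<\sqrt2$, we have
$$\varphi(t)/\sqrt2\le\varphi(t-t')\le\sqrt2\,\varphi(t)\qquad\text{whenever }|t'|\le h. \tag{5}$$

Let $P:=\sum_{j\le p}g_j$ and $Q:=-\sum_{j>p}g_j$. The function $P$ is the difference of two nonnegative functions supported in $[-h,h]$, with sums $D+N$ and $N$ for some $N\le p\tau\le D$. By (5), its convolution with $\varphi$ satisfies
$$0\le\Bigl(\frac{D+N}{\sqrt2}-\sqrt2N\Bigr)\varphi\le P*\varphi\le\Bigl(\sqrt2(D+N)-\frac N{\sqrt2}\Bigr)\varphi\le\frac{3D}{\sqrt2}\,\varphi .$$
The same holds for $Q$. Thus $\psi_P:=P*\varphi/D$ and $\psi_Q:=Q*\varphi/D$ are probability distributions, and both are bounded by $3\varphi/\sqrt2$.

*Random shifts.* Shift all chains independently, the surplus chains according to $\psi_Q$ and the deficit chains according to $\psi_P$. Let $X_j$ be the shifted profile of chain $j$, so that $F=\sum_jX_j$. Because convolution is commutative,
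$$\mathbb E F=P*\psi_Q-Q*\psi_P=0. \tag{6}$$

We measure the fluctuations in the weighted norm given by $\|f\|_\theta^2:=\sum_tf(t)^2\theta^{|t|}$. By (5) and the bound on $\psi_P$ and $\psi_Q$, we have $\mathbb E[X_j(t)^2]\le3\|g_j\|_2^2\,\varphi(t)$. Moreover,
$$\sum_t\varphi(t)\theta^{|t|}=\frac{(\theta+1)^2}{\theta^2+1}\le2 .$$
Together with (4), this yields
$$\sum_j\mathbb E\|X_j-\mathbb EX_j\|_\theta^2\le\sum_j\mathbb E\|X_j\|_\theta^2\le36D. \tag{7}$$

*Deterministic shifts.* We use the standard method of conditional expectations. Start with $Y_0:=0$. For $j=1,\dots,2p$, choose a shift $s_j$ such that $Y_j:=Y_{j-1}+g_j(\cdot-s_j)-\mathbb EX_j$ satisfies
$$\|Y_j\|_\theta^2\le\|Y_{j-1}\|_\theta^2+\mathbb E\|X_j-\mathbb EX_j\|_\theta^2. \tag{8}$$
Such a shift exists, because a random one gives equality in expectation. By (7), we have $\|Y_j\|_\theta^2\le36D$ for all $j$. By (6), the resulting schedule has profile $F=Y_{2p}$.

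The Cauchy–Schwarz inequality now gives
$$\|F\|_1^2\le\|F\|_\theta^2\sum_t\theta^{-|t|}\le36D(12h+1).$$
Using $k\le n/p+1$, $D/p\le2\tau$, and $D\le n\tau/2$, we find
$$D(12h+1)\le D(6k+7)\sigma\le\Bigl(\frac{6nD}p+13D\Bigr)\sigma\le18.5\,n\tau\sigma .$$
The loss is therefore $\frac12\|F\|_1\le3\sqrt{18.5\,n\tau\sigma}<13\sqrt{n\tau\sigma}$.

*Running time.* If $g_j=0$, take $s_j=0$. Otherwise, every shift that satisfies (8) also satisfies
$$\theta^{(|s_j|-h)/2}\le\|g_j(\cdot-s_j)\|_\theta\le\|Y_j\|_\theta+\|Y_{j-1}\|_\theta+\|\mathbb EX_j\|_\theta\le18\sqrt D .$$
It is thus enough to minimize $\|Y_j\|_\theta$ over the $O(h\log(2D))$ shifts in this range. Outside an interval of polynomial length, $Y_j$ is a geometric sequence with ratio $\theta^{-2}$ in each direction. Its squared norm can therefore be computed exactly, with rational numbers of polynomial size. ∎

### 6.3 Rounding the Input

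*Proof of Theorem 6.1.* If $\lambda\ge n\tau$, the claim is trivial, because the loss never exceeds $U\le n\tau$. So let $\lambda<n\tau$. If $\tau<4n$, Proposition 6.3 already runs in polynomial time.

Otherwise, put $\gamma:=\lfloor\tau/(4n)\rfloor$, divide all $a_i$, $b_i$, and $l_i$ by $\gamma$, and round down. The new phase lengths are at most $8n$, and the new dwell times are at most $8n^2$. Apply Proposition 6.3 and scale the schedule by $\gamma$. Its loss is then at most $13\sqrt{n\tau(\tau+\lambda)}$.

Keep the arrival times and restore the original data. For each train, the start of braking moves by at most $\gamma$, the departure by at most $\gamma$, and the end of acceleration by at most $2\gamma$. The profile thus changes by at most $4\gamma n\le\tau$ in the norm $\|\cdot\|_1$. By Lemma 3.3(a), the loss grows by at most $\tau\le\sqrt{n\tau(\tau+\lambda)}$. ∎

## 7 Special Cases

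The instances of Section 5 have a long period and narrow dwell time windows, while the upper bound of Theorem 4.1 requires short dwell times. This section examines the role of these conditions.

### 7.1 Special Case: Short Period Time

**Proposition 7.1.** *If the triples $(a_i,b_i,l_i)$ take only $q$ distinct values, then there is a timetable with loss at most $qT$.*

*Proof.* Set $x_i=l_i$. If a triple occurs $N$ times, let its trains arrive at the times $\lfloor jT/N\rfloor$ for $j=0,\dots,N-1$. The number of these arrivals in any $c$ consecutive slots differs from $cN/T$ by at most one. Hence $F$ differs from its mean $\bar F$ by at most $2q$ in every slot.

If $\bar F\ge0$, then $\|F^-\|_1\le\frac12\|F-\bar F\|_1\le qT$. If $\bar F<0$, the same holds for $F^+$. Lemma 3.3(a) completes the proof. ∎

With two train types, a loss of order $\tau\sqrt n$ therefore requires $T=\Omega(\tau\sqrt n)$. The smallest period in Theorem 5.2 is $T=2m\tau$, which has exactly this order when $K=64m$.

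### 7.2 Special Case: Wide Dwell Time Windows

**Proposition 7.2.** *If there is an integer $d\ge0$ such that every window $[l_i,u_i]$ contains $[d,d+3\tau]$, then there is a timetable with loss at most $d+2\tau$.*

*Proof.* By Lemma 3.3, it suffices to find a schedule for a balanced instance. We order the trains greedily, writing $e_i:=\sum_{j<i}(a_j-b_j)$. If $e_i\ge0$, the next train is a surplus train, and otherwise it is a deficit train. A suitable train exists because the remaining differences $a_j-b_j$ sum to $-e_i$. By induction, $|e_i|\le\tau$ for all $i$.

In this order, place the braking phases back to back from slot $0$, and the acceleration phases back to back from slot $d+2\tau$. Train $i$ receives the dwell time $d+2\tau+e_i-b_i\in[d,d+3\tau]$. The functions $A$ and $B$ are the indicators of two intervals of length $U$ with offset $d+2\tau$, which proves the claim. ∎

Conversely, Theorem 5.2(b) with $K=64m$ and $s=50$ gives a loss greater than $m\tau/80$ when all trains have the window $[0,\tau/(6400m)]$. Thus, for a common window $[0,\omega]$, a loss of $O(\tau)$ is guaranteed if $\omega\ge3\tau$, and it cannot be guaranteed if $\omega/\tau$ tends to zero.

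### 7.3 Special Case: Long Dwell Times

Theorem 3.1 holds for arbitrarily long dwell times. With sharing, the trivial bound $n\tau$ on the loss is then tight up to a constant factor.

**Proposition 7.3.** *For every even $n$, there is an instance with $n$ trains, $\tau=3$, and $U=2n$ in which every timetable has loss greater than $n/4$.*

*Proof.* Let $a_i=2$ for all trains. Let $b_i=1$ for half of the trains and $b_i=3$ for the others. Set $l_i=u_i=5n\cdot2^i$ for $i=1,\dots,n$, and $T=5n\cdot2^{n+2}$.

Fix a timetable. A *cluster* is a maximal run of consecutive slots in each of which some train brakes or accelerates. The clusters have total length at most $4n$. Form a multigraph on the clusters in which each train joins the clusters containing its two phases.

Suppose that this graph has a cycle, possibly a loop. Then a nonempty signed sum of distinct dwell times is within $4n$ of a multiple of $T$. But such a sum is a nonzero multiple of $10n$ with absolute value less than $T/2$, a contradiction. The graph is therefore a forest with $n$ edges, and there are at least $n+1$ clusters.

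Let $c_0$ count the clusters on which $F$ vanishes, and let $c_1$ count the others. A cluster of the first kind contains at least three phases, because no braking time equals an acceleration time. Hence $3c_0+c_1\le2n$. Together with $c_0+c_1\ge n+1$, this gives $\|F\|_1\ge c_1>n/2$. The instance is balanced, so its loss exceeds $n/4$. ∎

## 8 Sharing Compared with Matching

Theorem 6.1 also lets us determine how much overlap the matching assumption can give away.

**Theorem 8.1.** *Let $r\ge1$, and consider the instances whose phase lengths all lie in $[\tau/r,\tau]$.*

(a) *Every such instance satisfies*
$$\mathrm{OPT}^{\rm sh}\le\frac{1+\sqrt r}2\,W\le\frac{1+\sqrt r}2\,\bigl(\mathrm{OPT}^{\rm mat}+\tau\bigr).$$

(b) *For every $\varepsilon\in(0,1)$, there are such instances with arbitrarily many trains, zero dwell times, and equal acceleration times on which the timetable of Theorem 6.1 has shared overlap at least $\bigl(\frac{1+\sqrt r}2-\varepsilon\bigr)\mathrm{OPT}^{\rm mat}$.*

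*Proof.* For (a), by Theorem 3.1 it suffices to show that $U\le\frac{1+\sqrt r}2W$. Let
$$J_1:=\{k\mid a_{(k)}>b_{(k)}\},\qquad J_2:=\{k\mid a_{(k)}<b_{(k)}\}.$$
If one of these sets is empty, then $U=W$. Otherwise, let $r_1:=\max_{k\in J_1}a_{(k)}/b_{(k)}$ and $r_2:=\max_{k\in J_2}b_{(k)}/a_{(k)}$, attained at $k_1$ and $k_2$.

If $k_1<k_2$, then $a_{(k_1)}\le a_{(k_2)}$, and hence $r_1r_2\le b_{(k_2)}/b_{(k_1)}\le r$. The case $k_2<k_1$ is symmetric.

Let $W_1$ and $W_2$ be the contributions of $J_1$ and $J_2$ to $W$. Then
$$\sum_ia_i-W\le(r_1-1)W_1,\qquad\sum_ib_i-W\le(r_2-1)W_2 .$$
Since $(r_1-1)(r_2-1)\le(\sqrt{r_1r_2}-1)^2$ and $W_1+W_2\le W$, we conclude that
$$U-W\le\sqrt{(r_1-1)(r_2-1)W_1W_2}\le(\sqrt r-1)\,\frac W2 .$$

For (b), choose integers $p\ge q\ge1$ with $\sqrt r-\varepsilon\le p/q\le\sqrt r$. Take $pN$ trains with $b_i=q^2$ and $qN$ trains with $b_i=p^2$. Let all trains have $a_i=pq$ and zero dwell time, and choose any $T>2p^2$. Then
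$$U=Npq(p+q),\qquad W=2Npq^2,\qquad \frac UW=\frac{1+p/q}2 .$$
For fixed $p$ and $q$, Theorem 6.1 gives a shared overlap of $U-O(\sqrt N)$, while $\mathrm{OPT}^{\rm mat}\le W$. The claim follows for all sufficiently large $N$. ∎

Since $W\ge n\tau/r$, the additive term $\tau$ in (a) is negligible for fixed $r$ and large $n$.

## 9 Conclusion and Outlook

The one-phase guarantee of [RJLS26] depends on the matching assumption. Sharing can increase the overlap at one station by a factor of asymptotically $(1+\sqrt r)/2$. With short dwell times, however, the value attainable under free dwell times can be missed by $\Theta(\sqrt n)$ phases, and this already happens with two train types.

We have not optimized the constants, and the lower bound is asymptotic: as stated, it exceeds $\tau$ only for about $10^5$ trains. It shows that timetables with smaller loss do not exist, and it makes no claim about the complexity of computing $\mathrm{OPT}^{\rm sh}$.

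Two questions remain open for short dwell times. The first is whether a polynomial-time algorithm can come within $o(\tau\sqrt n)$ of $\mathrm{OPT}^{\rm sh}$. The second is whether windows of width $0<\omega\le\tau$ always admit a loss of $O(\tau^2/\omega)$, which would match Theorem 5.2(b).

## References

[BGKW24] R. Burlacu, P. Gemander, T. Kuen, J. Weston. Energy-efficient timetables for railway traffic: incorporating DC power models. Preprint, Optimization Online, 2024.

[BGMM21] A. Bärmann, P. Gemander, A. Martin, M. Merkert. Energy-efficient timetabling in a German underground system. In *German Success Stories in Industrial Mathematics*, Springer, 2021.

[BMS21] A. Bärmann, A. Martin, O. Schneider. Efficient formulations and decomposition approaches for power peak reduction in railway traffic via timetabling. *Transportation Science* 55, 2021.

[GG64] P. C. Gilmore, R. E. Gomory. Sequencing a one state-variable machine: a solvable case of the traveling salesman problem. *Operations Research* 12, 1964.

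[JRS24] S. Jäger, S. Roth, A. Schöbel. Periodic timetabling: travel time vs. regenerative energy. *ATMOS 2024*, OASIcs 123, Article 10.

[KKRW98] H. Kellerer, V. Kotov, F. Rendl, G. J. Woeginger. The stock size problem. *Operations Research* 46, 1998.

[LP09] L. Levine, Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Analysis* 30, 2009.

[NRS18] A. Newman, H. Röglin, J. Seif. The alternating stock size problem and the gasoline puzzle. arXiv:1511.09259, version of 2018.

[OSS26] Y. Ouyang, D. Spector, C. B. Stockdale. A dimension-free weak-type (1,1) bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068, 2026.

[RJLS26] S. Roth, S. Jäger, N. Lindner, A. Schöbel. Optimizing travel time and regenerative energy for periodic timetables. arXiv:2605.02355, 2026.

[RPFC07] A. Ramos, M. T. Peña, A. Fernández, P. Cucala. Mathematical programming approach to underground timetabling problem for maximizing time synchronization. *XI Congreso de Ingeniería de Organización*, Madrid, 2007.

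[SU89] P. Serafini, W. Ukovich. A mathematical model for periodic scheduling problems. *SIAM Journal on Discrete Mathematics* 2, 1989.

## List of Symbols

| Symbol | Description |
|---|---|
| $a_i$, $b_i$ | acceleration and braking time of train $i$ |
| $A(t)$, $B(t)$ | numbers of accelerating and braking trains in slot $t$ |
| $D$ | total surplus of a balanced instance |
| $F$ | profile $B-A$ |
| $L$, $L'$ | difference operators of the two train types |
| $[l_i,u_i]$, $x_i$ | dwell time window and dwell time of train $i$ |
| $\lambda$ | largest minimum dwell time |
| $\mu$, $\nu$ | arrival counts of the two train types |
| $\pi_i$ | arrival time of train $i$ |
| $\sigma$ | $\tau+\lambda$ |
| $T$ | period time |
| $\tau$ | length of the longest phase |
| $U$, $W$ | best shared and matched overlap under free dwell times |
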